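# A short proof of second-order KKT rules with asymptotic contingent epiderivatives under a curvature condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, in corrected form, of the two second-order Karush–Kuhn–Tucker rules of N.M. Tung (2021) for set-valued optimization with asymptotic contingent epiderivatives. It rests on one algebraic identity and one separation, and uses no calculus of tangent sets. The published statements are false without two conditions that their proofs use tacitly. Both rules need a curvature condition on the constraint cone, which is automatic for polyhedral cones. The rule with separate derivatives also needs a domain condition to make the objective multiplier nonzero. We add no other assumptions. We construct a counterexample whenever the curvature condition fails for a pointed cone, and another for the domain condition.

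**Mathematics Subject Classification.** 90C26, 90C46, 90C48.

**Keywords.** Set-valued optimization, asymptotic contingent epiderivative, second-order multiplier rule, constraint qualification.

## 1. Introduction

Multiplier rules turn the optimality of a point into linear inequalities on derivatives of the data. Second-order rules add information along critical directions, where a first-order test is inconclusive. For set-valued problems, the derivatives are usually read off from tangent sets to graphs or epigraphs.

Contingent epiderivatives go back to Jahn and Rauh [7], and their generalized form to Chen and Jahn [2]. Götz and Jahn [5] proved a first-order Karush–Kuhn–Tucker (KKT) rule with contingent epiderivatives. At second order, Jahn *et al.* [8] obtained primal conditions, and Zhu *et al.* [16] and Khanh and Tung [10, 11] obtained multiplier rules. Penot's asymptotic second-order cone [14] was applied to set-valued problems by Khan and Tammer [9], and to smooth scalar problems with nonconvex constraint sets by Ouyang *et al.* [12].

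Tung [15] used this cone to define a generalized epiderivative. The main results of that paper are two KKT rules: Theorem 4.2, for the joint epiderivative of the objective $F$ and the constraint $G$, and Theorem 4.3, for their separate epiderivatives. The proofs in [15] are the only ones we know. Each shows that the range of a derivative misses a product of interior tangent cones and separates the two sets. The multipliers are then identified through quoted formulas for interior, adjacent and iterated tangent cones.

We shorten this argument by treating the objective and the constraint together and separating from a cone given by an explicit formula. Disjointness follows from the identity (3.3), and the sign and complementarity conditions are read off from the generators of the cone. The argument applies to any convex set of derivative values, so it gives both rules. The only result quoted in it is the separation theorem.

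The two rules cannot be proved exactly as printed, because they are false in that form. Let $D$ be the constraint cone, $z_0$ the reference constraint value and $w$ the constraint component of the critical direction. The proofs in [15] use the nonemptiness of an asymptotic adjacent cone. We show that this is equivalent to
$$\operatorname{dist}(z_0+tw,-D)=O(t^2)\quad\text{as }t\downarrow0. \tag{R}$$
We prove both rules under (R). For every $(D,z_0,w)$ with $D$ pointed that violates (R), we show that both rules fail. Thus no weaker condition on these data would suffice. The proof that the objective multiplier is nonzero in [15, Thm. 4.3] also needs the epiderivative of $F$ to be nonempty wherever that of $G$ is. We show that this condition cannot be omitted either.

Several ingredients are not ours. The plan of proving disjointness and then separating is classical and is followed in [15]. Our separating cone is the open form of the iterated tangent cone used by Cominetti [3] and by Páles and Zeidan [13]; see also [6, Lem. 2.15]. The identity (3.3) is a convexity computation of the kind that underlies their calculus. Working with arbitrary convex subsets is a familiar device; compare [1, Thm. 3.45]. The use of the Aubin property comes from [10, 15], and the use of the qualification condition is the standard one of [5, 17].

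Section 2 fixes the notation. Section 3 contains the complete proofs of the two rules. Section 4, on which those proofs do not depend, shows that the corrections are needed.

## 2. Preliminaries

Throughout, $X,Y,Z$ are real Banach spaces. The cones $C\subseteq Y$ and $D\subseteq Z$ are closed and convex with nonempty interior, and $C$ is pointed. Their positive dual cones are $C^*$ and $D^*$. For $z_0\in-D$, put
$$D(z_0):=\operatorname{cone}(D+z_0),\qquad N(-D,z_0):=\{d^*\in D^*\mid\langle d^*,z_0\rangle=0\}.$$
For a set $M$ and a convex cone $K$, $\operatorname{Min}_KM$ consists of the points $m\in M$ with $(m-K)\cap M=\{m\}$.

We use the separation theorem in the following form. If $W$ and $S$ are disjoint nonempty convex subsets of a normed space and $W$ is open, then $\sup\ell(W)\le\inf\ell(S)$ for some nonzero continuous linear functional $\ell$.

A *scale* is a sequence $(t_n,s_n)$ of pairs of positive numbers such that
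$$s_n/t_n\to0\quad\text{and}\quad t_n^2/s_n\to0.$$
In particular, $t_n\to0$ and $s_n\to0$.

**Definition 2.1** (see [14, 15]). The asymptotic second-order tangent cone $T''(M,m,h)$ consists of the vectors $k$ such that, for some scale, there are $k_n\to k$ with $m+t_nh+s_nk_n\in M$ for large $n$. Requiring this for every scale defines the adjacent cone $A''(M,m,h)$. The set $M$ is *asymptotically derivable* at $(m,h)$ if these two cones coincide.

In [15], $s_n$ is written as $\frac12t_nr_n$. A subsequence argument shows that requiring monotone convergence changes neither cone.

**Definition 2.2** ([15]). Let $F:X\rightrightarrows Y$, $y_0\in F(x_0)$ and $(u,v)\in X\times Y$. Put $F_+(x):=F(x)+C$, and let $\operatorname{epi}F$ be the graph of $F_+$. Set
$$E''_F(x):=\{y\mid(x,y)\in T''(\operatorname{epi}F,(x_0,y_0),(u,v))\}.$$
The *generalized second-order asymptotic contingent epiderivative* of $F$ is
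$$D''_gF(x):=\operatorname{Min}_CE''_F(x).$$

We suppress the base point and the direction. For $G:X\rightrightarrows Z$, the same objects are formed with the cone $D$, the point $(x_0,z_0)$ and the direction $(u,w)$. For $(F,G)(x):=F(x)\times G(x)$, they are formed with $C\times D$, $(x_0,(y_0,z_0))$ and $(u,(v,w))$. For a set-valued map $\Phi$, we write $\Phi(X)$ for the union of its values and $\operatorname{dom}\Phi$ for the set where they are nonempty.

The problem under study is
$$\operatorname{Min}_CF(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset. \tag{P}$$

**Definition 2.3.** Let $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap(-D)$.

(i) The pair $(x_0,y_0)$ is a *local weak minimizer* of (P) if $F(x)-y_0$ misses $-\operatorname{int}C$ for all feasible $x$ near $x_0$.

(ii) A triple $(u,v,w)$ is a *critical direction* if $v\in-\operatorname{bd}C$, $w\in-\operatorname{cl}D(z_0)$, and $(u,(v,w))$ lies in the contingent cone of $\operatorname{epi}(F,G)$ at $(x_0,(y_0,z_0))$.

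**Remark 2.4.** Write $\delta(t):=\operatorname{dist}(z_0+tw,-D)$. If $w=-\lambda(d+z_0)$ with $\lambda\ge0$ and $d\in D$, then $z_0+tw=(1-\lambda t)z_0-\lambda td\in-D$ for small $t>0$. Hence (R) holds for all $w\in-D(z_0)$, and by approximation $\delta(t)=o(t)$ for all $w\in-\operatorname{cl}D(z_0)$. In particular, every critical direction satisfies (R) when $D(z_0)$ is closed. This covers $z_0=0$, $z_0\in-\operatorname{int}D$, and polyhedral cones $D$.

## 3. Second-order KKT multipliers

A *multiplier* for a set $S\subseteq Y\times Z$ is a nonzero pair $(c^*,d^*)\in C^*\times N(-D,z_0)$ such that
$$\langle c^*,v\rangle=\langle d^*,w\rangle=0\qquad\text{and}\qquad\langle c^*,y\rangle+\langle d^*,z\rangle\ge0\quad\text{for all }(y,z)\in S.$$
The choice $S=D''_g(F,G)(X)$ in the next theorem gives [15, Thm. 4.2] under (R).

**Theorem 3.1.** *Let $(x_0,y_0)$ be a local weak minimizer of* (P), *let $z_0\in G(x_0)\cap(-D)$, and let $(u,v,w)$ be a critical direction satisfying* (R). *Then every convex set $S\subseteq E''_{(F,G)}(X)$ has a multiplier. If*
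$$\{z\mid(y,z)\in S\text{ for some }y\}+D(z_0)=Z, \tag{3.1}$$
*then every multiplier for $S$ has $c^*\ne0$.*

*Proof.* Put $K:=C\times D$, $a:=(0,z_0)$ and $b:=(v,w)$. Then $a\in-K$, and $\operatorname{dist}(a+tb,-K)=O(t^2)$ by (R) and $v\in-C$. We claim that $S$ misses the nonempty open convex cone
$$W:=\{p\mid p+\alpha a+\beta b\in-\operatorname{int}K\text{ for some }\alpha,\beta>0\}.$$

Suppose that $p\in S\cap W$, with corresponding $\alpha,\beta$. By Definition 2.2, there are a scale, vectors $p_n\to p$ and points $\hat x_n\to x_0$ such that
$$q_n:=a+t_nb+s_np_n\in\big[(F(\hat x_n)-y_0)\times G(\hat x_n)\big]+K. \tag{3.2}$$
Now write
$$\frac{q_n}{s_n}=\Big(\frac1{s_n}-\frac\beta{t_n}\Big)(a+t_nb)+\Big(\frac\beta{t_n}-\alpha\Big)a+(p_n+\alpha a+\beta b). \tag{3.3}$$
Both scalar coefficients are positive for large $n$. The first term is therefore within $O(t_n^2/s_n)=o(1)$ of $-K$, and the second lies in $-K$. The third tends to a point of $-\operatorname{int}K$, so it absorbs the $o(1)$ error. Hence $q_n\in-\operatorname{int}K$ for large $n$. By (3.2), $\hat x_n$ is then feasible and $F(\hat x_n)-y_0$ meets $-\operatorname{int}C$. This contradicts weak minimality and proves the claim.

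If $S\ne\emptyset$, separation gives $\ell=(c^*,d^*)\ne0$ with $\sup\ell(W)\le\inf\ell(S)$. The supremum is $0$ because $W$ is a cone. So $\ell\ge0$ on $S$ and on $-\operatorname{cl}W$, which contains $K$, $a$ and $b$. Thus
$$c^*\in C^*,\qquad d^*\in D^*,\qquad\langle d^*,z_0\rangle\ge0,\qquad\langle c^*,v\rangle+\langle d^*,w\rangle\ge0.$$
Since $z_0\in-D$, we get $\langle d^*,z_0\rangle=0$. Since $v\in-C$ and $w\in-\operatorname{cl}D(z_0)$, both terms of the last sum are nonpositive, so both vanish. If $S=\emptyset$, take $d^*=0$ and let $c^*\in C^*\setminus\{0\}$ support $C$ at its boundary point $-v$.

Finally, if a multiplier has $c^*=0$, then $d^*$ is nonnegative on the left-hand side of (3.1). Under (3.1) this forces $d^*=0$, which is impossible. $\square$

We turn to separate derivatives. The map $F_+$ is *$C$-Aubin* at $(x_0,y_0)$ if there are $L>0$ and neighborhoods $U$ of $x_0$ and $V$ of $y_0$ such that
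$$F_+(x')\cap V\subseteq F_+(x)+L\|x-x'\|B_Y\quad\text{for all }x,x'\in U,$$
where $B_Y$ is the closed unit ball. The next result is the corrected form of [15, Thm. 4.3].

**Theorem 3.2.** *Let $x_0,y_0,z_0$ and $(u,v,w)$ satisfy the assumptions of Theorem 3.1, including* (R). *Suppose that $F_+$ is $C$-Aubin at $(x_0,y_0)$, that $\operatorname{epi}F$ is asymptotically derivable at $((x_0,y_0),(u,v))$, and that*
$$S:=\bigcup_{x\in X}D''_gF(x)\times D''_gG(x)$$
*is convex. Then $S$ has a multiplier. If*
$$D''_gG(X)+D(z_0)=Z \tag{3.4}$$
*and $\operatorname{dom}D''_gG\subseteq\operatorname{dom}D''_gF$, then every multiplier for $S$ has $c^*\ne0$.*

*Proof.* Let $y\in E''_F(x)$ and $z\in E''_G(x)$. Choose a scale and $(x_n,z_n)\to(x,z)$ with
$$z_0+t_nw+s_nz_n\in G(\hat x_n)+D,\qquad\hat x_n:=x_0+t_nu+s_nx_n.$$
On the same scale, derivability gives $(x_n',y_n')\to(x,y)$ with $y_0+t_nv+s_ny_n'\in F_+(x_0+t_nu+s_nx_n')$. By the Aubin property, this point is within $Ls_n\|x_n-x_n'\|=o(s_n)$ of $F_+(\hat x_n)$. Hence $(y,z)\in E''_{(F,G)}(x)$, and Theorem 3.1 applies to $S$. Under the domain condition, the projection of $S$ to $Z$ is $D''_gG(X)$, so (3.4) is (3.1). $\square$

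**Remark 3.3.** (i) The proofs in [15] use the interior tangent cones $IT$ and $IT''$, the contingent cone $T$, and the relations
$$IT(-C,v)=IT(-\operatorname{int}C,v)=\operatorname{int}\operatorname{cone}(-C-v),$$
$$\operatorname{cl}IT''(-D,z_0,w)=A''(-D,z_0,w)=T(T(-D,z_0),w),$$
together with a formula for the polar of the last cone. None of these is needed above.

(ii) The Aubin and derivability assumptions in Theorem 3.2 may be placed on $G$ instead of $F$, as in [15, Rem. 4.4(i)]. One exchanges the roles of the two maps when proving $(y,z)\in E''_{(F,G)}(x)$.

(iii) Condition (R) is used only to obtain $\delta(t_n)=o(s_n)$ on the scale in (3.2). If $\operatorname{epi}(F,G)$ is asymptotically derivable at the given point and direction, we may choose that scale. Since $\delta(t)=o(t)$, the choice $t_n=1/n$, $s_n=t_n\sqrt{t_n+\delta(t_n)/t_n}$ works. In this case Theorem 3.1 holds without (R).

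## 4. Necessity of the corrections

The equality $A''(-D,z_0,w)=T(T(-D,z_0),w)$ is deduced in [15] from the convexity of $D$ alone. Its right-hand side contains $0$. The next proposition therefore shows that this step presupposes (R).

**Proposition 4.1.** *Let $z_0\in-D$ and $w\in-\operatorname{cl}D(z_0)$. Then* (R) *holds if and only if $A''(-D,z_0,w)\ne\emptyset$.*

*Proof.* Under (R), $\delta(t_n)=o(s_n)$ on every scale, so $0\in A''(-D,z_0,w)$. If (R) fails, choose $t_n\downarrow0$ with $\delta(t_n)/t_n^2\to\infty$ and put $s_n:=t_n\sqrt{\delta(t_n)}$. This is a scale with $\delta(t_n)/s_n\to\infty$. No bounded sequence $(z_n)$ can then satisfy $z_0+t_nw+s_nz_n\in-D$ for large $n$. $\square$

Without (R), the conclusions themselves can fail.

**Theorem 4.2.** *Let $D$ be pointed, $z_0\in-D$ and $w\in-\operatorname{cl}D(z_0)$, and suppose that* (R) *fails. Take $X=\mathbb R^2$, $Y=\mathbb R$, $C=\mathbb R_+$, $x_0=0$, $y_0=0$, $u=(1,0)$ and $v=0$. There are a linear function $F$ and a locally Lipschitz single-valued map $G$ such that*
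$$S:=D''_g(F,G)(X)=\bigcup_{x\in X}D''_gF(x)\times D''_gG(x)$$
*has no multiplier, although all assumptions of Theorems 3.1 and 3.2 other than* (R) *hold, including* (3.1), (3.4) *and the domain condition.*

*Proof.* *The problem.* By Remark 2.4, $z_0\ne0$ and $z_0\notin-\operatorname{int}D$. As $D$ is pointed, $z_0\notin D$. Choose $e\in\operatorname{int}D$ so small that $h:=z_0+e\notin D$. Also $h\notin-D$, since $z_0\notin-\operatorname{int}D$. Thus
$$h\ne0\quad\text{and}\quad\mathbb Rh\cap D=\{0\}. \tag{4.1}$$
Consider the scalarizing function of [4] along the line $z_0+\mathbb Rw$:
$$\varphi(t):=\min\{\lambda\in\mathbb R\mid z_0+tw-\lambda e\in-D\}.$$
It is finite because $e\in\operatorname{int}D$ and $D\ne Z$. It is convex, hence locally Lipschitz, and $\varphi(0)=0$. For $t>0$ we have $\varphi(t)>0$, since otherwise $\delta$ would vanish on $[0,t]$.

If $D$ contains the ball of radius $\rho>0$ about $e$, then
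$$\rho\,\varphi(t)\le\delta(t)\le\|e\|\,\varphi(t)\qquad(t\ge0).$$
So $\varphi(t)=o(t)$ as $t\downarrow0$, and $\varphi(\tau_n)/\tau_n^2\to\infty$ for some sequence $\tau_n\downarrow0$.

For $x=(\xi,\eta)$, define
$$F(x):=\eta,\qquad G(x):=\exp(-\varphi(\xi))\,\big[z_0+\xi w-(\varphi(\xi)+\eta)e\big].$$
The point $x$ is feasible exactly when $\eta\ge0$, so $(x_0,y_0)$ is a global minimizer. As $x\to0$,
$$G(x)=z_0+\xi w-\eta e-\varphi(\xi)\,(h+o(1)). \tag{4.2}$$
In particular, $G(tu)=z_0+tw+o(t)$ as $t\downarrow0$, and $F(tu)=0$. Hence $(u,0,w)$ is critical. Since $F$ is linear, it satisfies the Aubin and derivability assumptions, and $E''_F(x)=\eta+\mathbb R_+$.

*The epiderivatives.* We show that
$$E''_G(x)=\xi w-\eta e-\mathbb R_+h+D. \tag{4.3}$$
For any scale and any $x_n=(\xi_n,\eta_n)\to x$, (4.2) gives
$$\frac{G(t_nu+s_nx_n)-z_0-t_nw}{s_n}=\xi_nw-\eta_ne-\lambda_nh_n,\qquad\lambda_n:=\frac{\varphi(t_n+s_n\xi_n)}{s_n},$$
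where $h_n\to h$ and $\lambda_n>0$ for large $n$.

If $z\in E''_G(x)$, there are such sequences and $z_n\to z$ with $z_n-\xi_nw+\eta_ne+\lambda_nh_n\in D$. The sequence $(\lambda_n)$ is bounded, for otherwise division by $\lambda_n$ along a subsequence would give $h\in D$. Passing to a convergent subsequence proves "$\subseteq$" in (4.3).

Conversely, given $\lambda\ge0$, put
$$s_n:=\begin{cases}\varphi(\tau_n)/\lambda&\text{if }\lambda>0,\\ \sqrt{\tau_n\varphi(\tau_n)}&\text{if }\lambda=0,\end{cases}\qquad t_n:=\tau_n-s_n\xi,\qquad x_n:=x.$$
Then $s_n/\tau_n\to0$ and $\tau_n^2/s_n\to0$. After finitely many terms are discarded, this is a scale with $\lambda_n\to\lambda$. This proves "$\supseteq$".

The same sequences show that $E''_{(F,G)}(x)=E''_F(x)\times E''_G(x)$. By (4.1) and the pointedness of $D$, taking minimal elements gives
$$D''_gF(x)=\{\eta\},\qquad D''_gG(x)=\xi w-\eta e-\mathbb R_+h,$$
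and $D''_g(F,G)(x)$ is the product of these two sets.

*The multipliers.* All the epiderivatives have domain $X$, and
$$S=\{(\eta,\ \xi w-\eta e-\lambda h)\mid\xi,\eta\in\mathbb R,\ \lambda\ge0\}$$
is convex. Conditions (3.1) and (3.4) hold because $D\subseteq D(z_0)$ and $\mathbb Re+D=Z$.

Suppose that $(c^*,d^*)$ is a multiplier. From $(0,-h)\in S$ and $\langle d^*,z_0\rangle=0$ we get $\langle d^*,e\rangle\le0$. Since $d^*\in D^*$ and $e\in\operatorname{int}D$, this gives $d^*=0$. Then $(-1,e)\in S$ gives $c^*=0$, a contradiction. $\square$

If $D$ is not pointed, then $E''_G(x)$ and $E''_{(F,G)}(x)$ have no minimal elements, and the empty set has a multiplier without (R). Hence the existence assertions of the two published rules are proved in Section 3 for every triple $(D,z_0,w)$ for which they are true.

The situation of Theorem 4.2 already occurs in dimension three.

**Example 4.3.** Let
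$$D=\{z\in\mathbb R^3\mid z_3\ge(|z_1|^{3/2}+|z_2|^{3/2})^{2/3}\},$$
and take $z_0=(0,1,-1)$, $w=(1,0,0)$ and $e=(0,0,1)$. Then
$$\varphi(t)=(1+|t|^{3/2})^{2/3}-1\sim\tfrac23|t|^{3/2}.$$
The vectors $w-t^{-1}\varphi(t)e\in-D(z_0)$ tend to $w$ as $t\downarrow0$, so $w\in-\operatorname{cl}D(z_0)$. Condition (R) fails because $\delta$ and $\varphi$ have the same order. The construction above, with $h=(0,1,0)$, gives a counterexample to [15, Thms. 4.2 and 4.3] with $F$ linear and $G$ continuously differentiable. Such boundaries of infinite curvature are a standard source of empty second-order tangent sets; compare [1, Ex. 3.29].

The last example shows that the domain condition in Theorem 3.2 cannot be dropped, even when (R) holds.

**Example 4.4.** Let $X=Z=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $D=\mathbb R_+$, and
$$F(x):=(\mathbb R\times\mathbb R_+)\cup\{(-x,-x)\},\qquad G(x):=\{\min(x,x^2)\}.$$
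Let $x_0,y_0,z_0,u,v,w$ all be zero, so that the direction is critical and (R) holds. The feasible set is $(-\infty,0]$, and there $F(x)=\mathbb R\times\mathbb R_+$. Hence $(x_0,y_0)$ is a weak minimizer.

The map $F_+$ is $C$-Aubin with $L=\sqrt2$. Its graph $\operatorname{epi}F$ is a closed cone, so both cones of Definition 2.1 equal $\operatorname{epi}F$. Thus derivability holds, and
$$D''_gF(x)=\begin{cases}\{(-x,-x)\}&\text{if }x>0,\\ \emptyset&\text{if }x\le0,\end{cases}\qquad D''_gG(x)=\{\min(x,0)\}.$$
Condition (3.4) holds, and $S=\{((-x,-x),0)\mid x>0\}$ is convex. Nevertheless, every multiplier satisfies $c^*\in\mathbb R^2_+$ and $c_1^*+c_2^*\le0$, so $c^*=0$.
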